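# Beyond oblivious mechanisms: private averages in every norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual way to release an average privately is to compute it and then randomize it. Such mechanisms are called oblivious. For records in the unit ball of a $k$-dimensional normed space, Laplace noise gives constant error from about $k$ records. If the norm is Euclidean, Gaussian noise reduces this to about $\sqrt k$, under approximate differential privacy.

We show that the square root survives far from the Euclidean case, provided that obliviousness is given up. For every norm, we bound the error of private averaging by the error of ordinary sampling, or of its martingale analogue, up to logarithmic factors and an explicit privacy term. It follows that for all norms of a fixed Rademacher type $p>1$, with bounded type constant, the number of records needed for a small constant error is $\sqrt k$ up to polylogarithmic factors. In $\ell_p^k$ with $1<p<2$, every oblivious mechanism needs $k^{1/p}$ records, and so does every mechanism that is private for the normalized Manhattan metric. The same method aggregates about $\sqrt k$ clustered points in an arbitrary norm, losing a factor $O(\log k)$ in the radius. The mechanisms are not computationally efficient.

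## 1 Introduction

Differential privacy [2] limits the effect of one record on the distribution of a published answer. The most familiar way to achieve it has two steps: evaluate the query $f$, then pass the result to a randomized map $H$. The resulting mechanism $H\circ f$ is *oblivious*, since it sees nothing of the database except the true answer.

Chatzikokolakis, Andrés, Bordenabe and Palamidessi [1] extended this scheme to arbitrary metrics on the secrets. For the average of numerical records they made two observations. The noise needed for standard privacy already gives the stronger protection of the normalized Manhattan metric, which takes the values of the records into account. For that metric, moreover, geometric noise is optimal among oblivious mechanisms. They left approximate privacy for future work.

These observations raise two questions. Is the true average all that a mechanism needs to know? And is the stronger protection always free? We study them for records in the unit ball of an arbitrary norm on $\mathbb R^k$, with error measured in that norm. Under pure privacy both answers are positive up to constants, because Laplace noise matches the volume lower bound [7]. Under approximate privacy we show that both are negative, by a polynomial factor.

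The reason is a general upper bound. Informally, *in every norm, $n$ records averaged privately are worth about $(\epsilon n)^2/k$ samples averaged without privacy.* In this statement logarithmic factors are ignored, and the samples may be chosen adaptively, as the steps of a martingale. A second bound uses only independent samples. It shows that about $\sqrt k$ records suffice in every norm of nontrivial type, and no norm allows fewer. Oblivious mechanisms may need almost $k$.

The mechanism keeps a posterior distribution on databases and repeatedly asks an auxiliary query with Gaussian noise. Each auxiliary query is a nonlinear function of a subsample, averaged over all subsamples. The main step is to prove that, as long as the posterior does not locate the average, some such query is informative about it. The average has only about $k$ bits of relevant entropy, so the privacy budget is not exhausted.

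**Related work** The optimality results of [4, 6, 1] are stated for oblivious mechanisms. For worst-case error, the restriction is known to be harmless for counting queries [5], and for linear queries on databases of unbounded size [8]. Our separation occurs when there are fewer records than dimensions.

To our knowledge, the best previous bounds for a general norm come from the $K$-norm mechanism [7] and from Gaussian noise. The latter gives $\sqrt k$ for norms of type 2, and a generalized Gaussian mechanism covers smooth norms [11]. When applied to an average, these mechanisms are oblivious. So are the projection mechanism [9] and private multiplicative weights [10]. None of them can therefore reach our bound in $\ell_p^k$.

The chaining mechanisms of [12] split each record into pieces, so they are not oblivious, but they treat only $\ell_2$ and $\ell_\infty$ error. Decompositions of records are also used for mean estimation with statistical queries, in $\ell_p$ [13] and in symmetric norms [14]. The accuracy of pure metric privacy is studied in [15]. The quantity $k^{1/p}$ is also the order of the separation modulus of $\ell_p^k$ for $p\le2$; see [16].

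Several of our ingredients have known sources.

- Charging privacy loss to a decreasing potential is the principle of [17, 10]. Bounding the effect of Gaussian observations by entropy follows Eldan's stochastic localization [18].
- Theorem 2 is a variant of Naor's average John theorem [19]. We take from [19, 20] the use of duality and the idea of iterating a Markov operator about $\log k$ times.
- The martingale smoothing goes back to Pisier [21], and the link between smoothness and reversible chains is developed in [22].
- Subsampling a statistic is the idea behind [23]. The lower bounds use standard fingerprinting [24, 25].

**Contribution** The results are as follows.

- We bound the error of private averaging for every bounded universe and every norm (Theorem 3).
- We determine the number of records needed for small constant error, up to polylogarithmic factors, in all norms of nontrivial type (Section 5.1).
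- We determine the optimal error in $\ell_p^k$, $1\le p\le2$, up to logarithmic factors, with and without obliviousness (Theorem 5). The worst price of obliviousness over all norms is a factor $k^{1/2-o(1)}$ in the number of records.
- We give a private aggregation procedure for arbitrary norms, which applies to statistics other than averages (Theorem 6).

**Plan of the paper** Section 2 fixes the notation. Section 3 reduces the design of a mechanism to finding informative queries, and Section 4 constructs such queries. Section 5 treats averages and Section 6 other statistics. All proofs are given in the appendix.

## 2 Preliminaries

**Norms** We write $\|\cdot\|$ for an arbitrary norm on $\mathbb R^k$, $\mathbb B$ for its unit ball, and $|\cdot|$ for a Euclidean norm. The $\sigma_i$ are independent uniform signs. The norm has *type* $p\in(1,2]$ with constant $T$ if
$$\mathbb E\Big\|\sum_i\sigma_iu_i\Big\|\le T\Big(\sum_i\|u_i\|^p\Big)^{1/p}$$
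for all finite sequences of vectors. For example, $\ell_p^k$ has type $p$ with constant 1. The letter $C$ denotes an absolute constant, which may change from one occurrence to the next.

We use two classical results.

- John's theorem [28]: some Euclidean norm satisfies $|v|\le\|v\|\le\sqrt k\,|v|$ for all $v$.
- Milman's quotient of subspace theorem [29]: there are a subspace $E\subseteq\mathbb R^k$, an integer $k'\ge k/2$ and a linear map $Q:E\to\ell_2^{k'}$ of norm at most $C$, such that $Q(\mathbb B\cap E)$ contains the Euclidean unit ball.

**Mechanisms** A mechanism $K:\mathcal X\to\mathcal P(\mathcal Z)$ assigns a distribution to each secret. We also write $K(x)$ for a sample from that distribution. A query $g$ from a metric space $(\mathcal X,d_{\mathcal X})$ to a Euclidean space is *1-sensitive* if $|g(x)-g(x')|\le d_{\mathcal X}(x,x')$ for all $x,x'$.

A database is a tuple $x\in\mathcal V^n$, where the universe $\mathcal V\subset\mathbb R^k$ has diameter $0<D<\infty$. The *error* of $K$ is
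$$\sup_{x\in\mathcal V^n}\mathbb E\|K(x)-\mathrm{avg}(x)\|,\qquad \mathrm{avg}(x)=\frac1n\sum_ix[i].$$
The mechanism is *oblivious* if $K=H\circ\mathrm{avg}$ for some $H$. The Hamming metric is $d_h$. The normalized Manhattan metric of [1] is $\widetilde d_1(x,x')=\sum_i\|x[i]-x'[i]\|/D$, and it satisfies $\widetilde d_1\le d_h$.

**Differential privacy** Two distributions $P,P'$ are *$(\epsilon,\delta)$-close* if $P(Z)\le e^\epsilon P'(Z)+\delta$ for every event $Z$, and likewise with $P$ and $P'$ exchanged. A mechanism is *$(\epsilon,\delta)$-private for $d_{\mathcal X}$* if $K(x)$ and $K(x')$ are $(\epsilon,\delta)$-close whenever $d_{\mathcal X}(x,x')\le1$. When no metric is named we mean $d_h$, which gives approximate differential privacy [3].

Our mechanisms satisfy a stronger condition [26, 27]. We call $K$ *$\rho$-concentrated* if its Rényi divergences obey
$$D_\lambda\big(K(x)\,\|\,K(x')\big)\le\lambda\rho\,d_{\mathcal X}(x,x')^2\qquad\text{for all }\lambda>1\text{ and all }x,x'.$$
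We use three facts from [26]. Standard Gaussians whose means differ by $v$ have divergence $\lambda|v|^2/2$. Divergence bounds add under adaptive composition and survive post-processing. Finally, for $0<\epsilon\le1$ and $0<\delta\le1/2$, a $\rho$-concentrated mechanism is $(\epsilon,\delta)$-private when
$$\rho=\frac{\epsilon^2}{16\ln(1/\delta)}.\tag{1}$$

## 3 From priors to mechanisms

Suppose that a consumer wants to know only a summary $c(x)$ of the secret. An auxiliary query is useful to the extent that its variation is due to this summary.

**Definition 1.** For a Euclidean random vector $G$ and a random variable $c$, the *variance of $G$ explained by $c$* is
$$\mathrm{ev}(G\mid c)=\mathbb E\,\big|\mathbb E[G\mid c]-\mathbb EG\big|^2 .$$

The next result says that it suffices to find one useful query for each prior under which the consumer still has a large loss. The query may depend on the prior in any way. The resulting mechanism involves no prior.

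**Theorem 1.** *Let $(\mathcal X,d_{\mathcal X})$ be a finite metric space and $\mathcal X_0\subseteq\mathcal X$. Let $\mathcal C,\mathcal Z$ be finite sets, $c:\mathcal X_0\to\mathcal C$ a summary, $\ell:\mathcal C\times\mathcal Z\to\mathbb R$ a loss, and $A,B\ge0$. Assume that for every prior on $\mathcal X_0$ there is a 1-sensitive query $g$ on $\mathcal X$ such that, for $x$ drawn from that prior,*
$$\min_{z\in\mathcal Z}\mathbb E\,\ell(c(x),z)\le A+B\,\mathrm{ev}\big(g(x)\mid c(x)\big).\tag{2}$$
*Then for every $\rho>0$ there is a $\rho$-concentrated mechanism $K$ on $\mathcal X$ with*
$$\mathbb E\,\ell(c(x),K(x))\le A+\frac{2B\ln|\mathcal C|}{\rho}\qquad\text{for all }x\in\mathcal X_0 .$$

The bound involves the number of summaries, and not the number of secrets. Privacy holds on all of $\mathcal X$, even when accuracy is requested only on $\mathcal X_0$.

## 4 Finding informative queries

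We now construct queries for summaries that lie in a normed space. The geometry of the norm enters through the following notion.

**Definition 2.** A *smoothing* of the norm is a convex function $\Psi:\mathbb R^k\to\mathbb R$ that is 1-Lipschitz for $\|\cdot\|$ and satisfies $\Psi\ge\|\cdot\|$. Its *curvature* along $u$ is
$$\kappa(u)=\sup_v\big[\Psi(v+u)+\Psi(v-u)-2\Psi(v)\big].$$

Every smoothing has $\kappa(u)\le2\|u\|$, and the norm itself is a smoothing with $\Psi(0)=0$. A larger value of $\Psi(0)$ can buy a smaller curvature.

In the next theorem, $c$ should be thought of as the true answer and $a$ as a random subsample of the database. The map $F$ gives the position of each in $\mathbb R^k$.

**Theorem 2.** *Let $(c,a)$ be jointly distributed in disjoint finite sets $\mathcal C,\mathcal A$, and let a connected graph on $\mathcal A$ be given. Let $F:\mathcal C\cup\mathcal A\to\mathbb R^k$ have an image of diameter at most $D$. Let $\Psi$ be a smoothing with $\kappa(F(y)-F(y'))\le\kappa_0$ on every edge $\{y,y'\}$, where $\kappa_0\ge 0$.*

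*Then there is a Euclidean-valued map $\phi$ on $\mathcal A$, with $|\phi(y)-\phi(y')|\le1$ on every edge, such that for all integers $J\ge1$*
$$\mathbb E\|F(c)-\mathbb EF(c)\|\le J\Big(\Psi(0)+4\,\mathbb E\|F(c)-F(a)\|+4\kappa_0\,\mathrm{ev}(\phi(a)\mid c)\Big)+2^{-J}\sqrt k\,D .$$

So if the true answer is spread over a region much larger than the sampling error, some slowly varying function of the subsample depends substantially on it. The distance from the norm to a Euclidean one appears only in the last term, which a logarithmic value of $J$ makes negligible.

## 5 Averages in statistical databases

### 5.1 Arbitrary norms

For an integer $m\ge1$ we consider three quantities, none of which refers to privacy.

- The *sampling error* $S(m)$ is the supremum of $\mathbb E\|\frac1m\sum_{i=1}^mv_i-\mathbb Ev_1\|$ over i.i.d. samples from finitely supported distributions on $\mathcal V$.
- The *martingale error* $R(m)$ is the supremum of $\mathbb E\|\frac1m\sum_{i=1}^m\sigma_iu_i\|$, where $u_i\in\mathcal V-\mathcal V$ may depend on $\sigma_1,\dots,\sigma_{i-1}$.
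- The *entropy* $h(m)$ is the logarithm of the least size of an $S(m)$-net in the convex hull of $\mathcal V$.

**Proposition 1.** *We have*
$$\frac{D}{4\sqrt m}\le S(m)\le R(m),\qquad h(m)\le\min\big\{k\ln(1+8\sqrt m),\ m\ln|\mathcal V|\big\}.$$
*Moreover, some smoothing has $\Psi(0)\le R(m)$ and $\kappa(u/m)\le2R(m)/m$ for all $u\in\mathcal V-\mathcal V$.*

Combining the two previous theorems gives the main result.

**Theorem 3.** *Let $\mathcal V\subset\mathbb R^k$ be any bounded universe, with any norm. Let $n,m\ge1$ and $\rho>0$, and put $\eta=m\,h(m)/(\rho n^2)$. There is a $\rho$-concentrated mechanism on $\mathcal V^n$ with error at most*
$$C\ln(2km)\,\min\big\{S(m)+D\eta,\ \ R(m)(1+\eta)\big\}.$$

**Corollary 1.** *If $\rho\le1$ and $m=\lfloor\rho n^2/(k\ln 9n)\rfloor\ge1$, then some $\rho$-concentrated mechanism has error at most $C\ln(2kn)\,R(m)$.*

*Example 1.* For a finite universe we may instead take $m$ of order $n\sqrt{\rho/\ln|\mathcal V|}$. If $\mathcal V$ lies in the unit ball of $\ell_2^k$ or $\ell_\infty^k$, the error is then $(\ln|\mathcal V|/\rho n^2)^{1/4}$, up to factors logarithmic in $km$. These are the rates of the projection mechanism [9] and of multiplicative weights [10].

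In the other direction, no norm is substantially easier than the Euclidean one.

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. For every norm on $\mathbb R^k$, $0<\epsilon\le1$ and $\delta\le1/(24n)$, every $(\epsilon,\delta)$-private mechanism on $\mathbb B^n$ has error at least $c_0\min\{1,\sqrt k/(\epsilon n)\}$.*

To compare the bounds, fix an accuracy $0<\alpha<\min\{c_0,1/32\}$. Let $N$ be the least $n$ for which some $(1,1/(24n^2))$-private mechanism on $\mathbb B^n$ has error at most $\alpha$. Define $N_{\rm obl}$ in the same way for oblivious mechanisms.

**Corollary 2.** *Let the norm have type $p>1$ with constant $T$, and let $q=p/(p-1)$. If $k$ is large enough in terms of $p,T,\alpha$, then*
$$\sqrt k\le N\le\sqrt k\,(\ln k)^{q/2+2}.$$

The corollary assumes no symmetry, basis or smoothness of the norm.

### 5.2 The price of obliviousness

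For $\ell_p^k$, Corollary 1 is tight up to logarithmic factors for all database sizes. We can therefore compare the best mechanism with the best oblivious one.

**Theorem 5.** *Let $\mathcal V$ be the unit ball of $\ell_p^k$, with $1\le p\le2$. Let $0<\epsilon\le1$ and $0<\delta\le1/(24n)$. Put*
$$\tau_{\rm obl}=\min\Big\{1,\frac{k^{1/p}}{\epsilon n}\Big\},\qquad\tau=\min\Big\{\tau_{\rm obl},\Big(\frac{k}{\epsilon^2n^2}\Big)^{1-1/p}\Big\}.$$

*(i) The least error of an $(\epsilon,\delta)$-private mechanism lies between $\tau/C$ and $C\ln^{3/2}(2kn)\sqrt{\ln(1/\delta)}\;\tau$.*

*(ii) The least error of an oblivious $(\epsilon,\delta)$-private mechanism lies between $\tau_{\rm obl}/32$ and $C\sqrt{\ln(1/\delta)}\;\tau_{\rm obl}$.*

*(iii) The bounds in (ii) also hold for the class of all mechanisms, oblivious or not, that are $(\epsilon,\delta)$-private for $\widetilde d_1$.*

The gap has a simple source. A single record can move one coordinate of the average by about $1/n$. An oblivious mechanism must hide such a move at every interior answer, and the losses accumulate over all $k$ coordinates. An actual database with $n<k$ records cannot devote a separate record to each coordinate, and a mechanism that sees the records can exploit this.

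**Corollary 3.** *Every norm on $\mathbb R^k$ has $N_{\rm obl}/N\le C\sqrt k$. For $\ell_p^k$ with fixed $1<p<2$ and large $k$,*
$$N_{\rm obl}/N\ge k^{1/p-1/2}/(\ln k)^{q/2+2}.$$
*Hence the supremum of this ratio over all norms is $k^{1/2-o(1)}$.*

By part (iii), the same polynomial price is paid for protecting the accuracy of the values through $\widetilde d_1$. This contrasts with the scalar, pure setting of [1], where that protection requires no additional noise.

## 6 Privacy for other statistics

**The problem** The sample-and-aggregate method [23] runs a non-private estimator on $n$ disjoint parts of the data and combines the results privately. If the estimator is accurate, these results form a small cluster at an unknown location. The number $n$ of points needed to locate the cluster is the overhead of the method.

**The model** We treat the $n$ estimates as a database in $\mathbb B^n$. Privacy is required for all databases, and accuracy only for clustered ones. No assumption on the type of the norm is needed here.

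**Theorem 6.** *Take any norm on $\mathbb R^k$, $0<r\le1$, $\rho>0$, and*
$$n\ge C\sqrt{k\ln(2k)\ln(3/r)/\rho}.$$
*There is a $\rho$-concentrated mechanism on $\mathbb B^n$ with the following property. Whenever the records are within distance $r$ of each other, the output is within $Cr\ln(2k)$ of all of them with probability at least $4/5$.*

For instance, suppose that an estimator with values in $\mathbb B$ is within $r/2$ of its target with probability $1-1/(10n)$. With $n$ times as many samples, it can be made $\rho$-concentrated and accurate to $O(r\ln2k)$ with probability at least $7/10$.

## 7 Conclusion

Under approximate privacy, the true average is not a sufficient input for an optimal mechanism. A mechanism that consults the records needs only about $\sqrt k$ of them in any norm of nontrivial type. The restriction to oblivious mechanisms, or to the normalized Manhattan metric, can nearly square this number.

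Several questions remain. Our construction uses semidefinite programs of exponential size and a minimax argument, so it gives no efficient algorithm. We do not know which logarithmic factors are necessary, or whether $R(m)$ can be replaced by $S(m)$ in Corollary 1. Finally, we have matched the whole error curve for $\ell_p^k$ with $1\le p\le2$, but not for each individual norm.

## A Proofs

### A.1 Proof of Theorem 1

The $\rho$-concentrated mechanisms from $\mathcal X$ to $\mathcal Z$ form a compact convex set, because $\sum_zP(z)^\lambda P'(z)^{1-\lambda}$ is jointly convex and lower semicontinuous. By the minimax theorem, it suffices to achieve the bound on average under each fixed prior $\pi_0$ on $\mathcal X_0$, up to an arbitrary slack $\zeta>0$.

For fixed $g$, both sides of (2) are continuous in the prior. By compactness, finitely many queries suffice to satisfy (2) with slack $\zeta$ for all priors. Let $g_\pi$ be the first one that works for $\pi$. This choice is measurable.

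**The mechanism.** Let $\Delta$ be the diameter of $\mathcal X$. Choose an integer $M$ so large that $\gamma=2\rho/M$ satisfies $\gamma\Delta^2\le1/2$. For $t=0,\dots,M-1$, release
$$Y_{t+1}=\sqrt\gamma\,g_{\pi_t}(x)+G_{t+1}.$$
Here the $G_t$ are independent standard Gaussian vectors, and $\pi_t$ is the posterior obtained from $\pi_0$ and $Y_1,\dots,Y_t$.

The posterior is a function of the transcript, whichever secret is actually used. Each round thus has divergence at most $\lambda\gamma\,d_{\mathcal X}(x,x')^2/2$, and the transcript is $\rho$-concentrated on all of $\mathcal X$.

**Information gained in one round.** Draw $x$ from $\pi_0$ and condition on the first $t$ rounds. Write $g=g_{\pi_t}$ and $Y=Y_{t+1}$. Subtracting a known vector, we may assume that $\mathbb Eg(x)=0$, so that $|g|\le\Delta$.

Put $b_j=\mathbb E[g(x)\mid c(x)=j]$. The variational formula for relative entropy, with test function $\sqrt\gamma\langle b_j,Y\rangle$, gives
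$$\mathrm{KL}(P_{Y\mid c=j}\,\|\,P_Y)\ge\gamma|b_j|^2-\frac\gamma2|b_j|^2-\ln\mathbb Ee^{\gamma\langle b_j,g(x)\rangle}.$$
By Hoeffding's lemma, the logarithm is at most $\gamma^2\Delta^2|b_j|^2/2\le\gamma|b_j|^2/4$. Averaging over $j$, the conditional mutual information between $c(x)$ and $Y$ is at least $\gamma v_t/4$, where $v_t$ is the explained variance of $g$ under $\pi_t$.

**Conclusion.** By the chain rule, $\frac\gamma4\sum_{t<M}\mathbb Ev_t\le\ln|\mathcal C|$. Hence some fixed $t$ has $\mathbb Ev_t\le2\ln|\mathcal C|/\rho$. Stop after $t$ rounds and report the best $z$ for $\pi_t$. By (2), the expected loss is at most $A+\zeta+2B\ln|\mathcal C|/\rho$. ∎

### A.2 Proof of Theorem 2

Let $\Omega=\mathcal C\cup\mathcal A$, and let $\pi$ be the law of $c$, regarded as a measure on $\Omega$.

**Step 1: duality.** For a Euclidean-valued $\phi$ on $\Omega$, put
$$\mathcal Q(\phi)=\mathbb E|\phi(c)-\mathbb E\phi(c)|^2-2\,\mathbb E|\phi(c)-\phi(a)|^2 .$$
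Write $\phi(c)=\mathbb E[\phi(a)\mid c]+\mathbb E[\phi(c)-\phi(a)\mid c]$. The variance of a sum is at most twice the sum of the variances, so Jensen's inequality gives $\mathcal Q(\phi)\le2\,\mathrm{ev}(\phi(a)\mid c)$.

Let $\Lambda\ge0$ be the supremum of $\mathcal Q(\phi)$ subject to $|\phi(y)-\phi(y')|^2\le1$ on the edges of the graph. It is finite because the graph is connected. Choose a feasible $\phi$ with $\mathcal Q(\phi)\ge\Lambda/2$. Then
$$\Lambda\le4\,\mathrm{ev}(\phi(a)\mid c).\tag{3}$$

The objective and the constraints are linear in the Gram matrix of $\phi$, and the zero map satisfies the constraints strictly. Lagrange duality therefore gives edge weights $w_{yy'}\ge0$ such that, for all $\psi:\Omega\to\mathbb R$,
$$\mathcal Q(\psi)-\sum_{\text{edges}}w_{yy'}\big((\psi(y)-\psi(y'))^2-1\big)\le\Lambda .$$
Taking $\psi=0$ shows that the total weight is at most $\Lambda$. Scaling $\psi$ shows that $\mathcal Q(\psi)\le\sum_{\text{edges}}w_{yy'}(\psi(y)-\psi(y'))^2$.

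Now also give each pair $y\in\mathcal C$, $y'\in\mathcal A$ the weight $w_{yy'}=2\Pr[c=y,a=y']$. Summing over all unordered weighted pairs, we have
$$\mathrm{Var}_\pi\psi\le\mathcal E(\psi):=\sum w_{yy'}(\psi(y)-\psi(y'))^2.\tag{4}$$
Since $\kappa(u)\le2\|u\|$, we also have
$$W:=\sum w_{yy'}\,\kappa(F(y)-F(y'))\le4\,\mathbb E\|F(c)-F(a)\|+\kappa_0\Lambda.\tag{5}$$
Discard the components of this weighted graph that have no $\pi$-mass. Both inequalities remain true.

**Step 2: an averaging operator.** Given $\psi$, let $U\psi$ be the minimizer $u:\Omega\to\mathbb R$ of $\mathbb E_\pi(u-\psi)^2+\mathcal E(u)$. It is unique because every component has positive mass. It is characterized by the linear equations
$$\pi(y)\big(\psi(y)-u(y)\big)=\sum_{y'}w_{yy'}\big(u(y)-u(y')\big),\qquad y\in\Omega.\tag{6}$$

The operator $U$ fixes constants. It preserves $\pi$-means, as one sees by summing (6). It also preserves nonnegativity: for $\psi\ge0$, replacing $u$ by its positive part cannot increase the objective. Consequently, when $U$ is applied coordinatewise to a vector-valued $G$, we have $\mathbb E_\pi\|UG\|\le\mathbb E_\pi\|G\|$.

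Suppose that $\psi$ has mean zero. Multiplying (6) by $u(y)$, summing, and using (4), we get
$$\mathbb E_\pi[u\psi]=\mathbb E_\pi u^2+\mathcal E(u)\ge2\,\mathbb E_\pi u^2.$$
So $U$ contracts mean-zero functions by a factor $1/2$ in $L_2(\pi)$.

Put $G=F-\mathbb E_\pi F$. John's theorem and this contraction give $\mathbb E_\pi\|U^JG\|\le2^{-J}\sqrt k\,D$. From the identity $G=\sum_{j<J}U^j(F-UF)+U^JG$ we conclude that
$$\mathbb E_\pi\|G\|\le J\,\mathbb E_\pi\|F-UF\|+2^{-J}\sqrt k\,D.\tag{7}$$

**Step 3: the displacement of one step.** Put $e_y=F(y)-UF(y)$, and choose a subgradient $\xi_y$ of $\Psi$ at $e_y$. Since $\Psi(e_y-v)\ge\Psi(e_y)-\langle\xi_y,v\rangle$, the definition of curvature gives
$$\Psi(e_y+v)\le\Psi(e_y)+\langle\xi_y,v\rangle+\kappa(v)\qquad\text{for all }v.$$
Fix a pair $y,y'$ and take $v=F(y)-F(y')$. Together with the subgradient inequality, this yields
$$\begin{aligned}
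\Psi(e_y)+\langle\xi_y,e_{y'}+v-e_y\rangle&\le\Psi(e_{y'}+v)\le\Psi(e_{y'})+\langle\xi_{y'},v\rangle+\kappa(v),\\
\Psi(e_{y'})+\langle\xi_{y'},e_y-v-e_{y'}\rangle&\le\Psi(e_y-v)\le\Psi(e_y)-\langle\xi_y,v\rangle+\kappa(v).
\end{aligned}$$
Adding the two lines,
$$2\langle\xi_y-\xi_{y'},v\rangle-\langle\xi_y-\xi_{y'},e_y-e_{y'}\rangle\le2\kappa(v).$$
The second inner product is nonnegative by convexity. Also $UF(y)-UF(y')=v-(e_y-e_{y'})$. Hence
$$\langle\xi_y-\xi_{y'},UF(y)-UF(y')\rangle\le\kappa(F(y)-F(y')).$$

Apply (6) to $F$, take the inner product with $\xi_y$, and sum over $y$. The last inequality gives $\sum_y\pi(y)\langle\xi_y,e_y\rangle\le W$. On the other hand,
$$\langle\xi_y,e_y\rangle\ge\Psi(e_y)-\Psi(0)\ge\|e_y\|-\Psi(0).$$
Thus $\mathbb E_\pi\|F-UF\|\le\Psi(0)+W$. Substituting this in (7), and using (5) and (3), proves the theorem. ∎

### A.3 Proofs of Proposition 1, Theorem 3 and Corollary 1

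*Proof of Proposition 1.* Symmetrization gives $S(m)\le R(m)$. The uniform distribution on two points $v,v'$ has sampling error
$$\frac{\|v-v'\|}{2m}\,\mathbb E\Big|\sum_{i=1}^m\sigma_i\Big|\ge\frac{\|v-v'\|}{4\sqrt m},$$
by Khintchine's inequality. This proves the lower bound on $S(m)$.

The volume argument gives a net of size at most $(1+2D/S(m))^k\le(1+8\sqrt m)^k$. By the definition of $S(m)$, the averages of $m$ elements of $\mathcal V$ also form a net. This proves the bounds on $h(m)$.

For the smoothing, let $\Psi_0=\|\cdot\|$ and
$$\Psi_{t+1}(v)=\sup_{u\in\mathcal V-\mathcal V}\tfrac12\big[\Psi_t(v+u/m)+\Psi_t(v-u/m)\big].$$
These functions are convex, 1-Lipschitz and nondecreasing in $t$. Unfolding the recursion gives $\Psi_m(0)=R(m)$, so $\Psi_m\le\Psi_0+R(m)$.

Put $\Psi=\frac1m\sum_{t<m}\Psi_t$. This is a smoothing with $\Psi(0)\le R(m)$. For $u\in\mathcal V-\mathcal V$,
$$\Psi(v+u/m)+\Psi(v-u/m)-2\Psi(v)\le\frac2m\sum_{t<m}\big(\Psi_{t+1}(v)-\Psi_t(v)\big)\le\frac{2R(m)}m .\qquad∎$$

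*Proof of Theorem 3.* Let $r=S(m)$. Round each record to a fixed finite $r$-net $\mathcal V_0\subseteq\mathcal V$. This moves the average by at most $r$ and does not increase $d_h$. We apply Theorem 1 with $\mathcal X=\mathcal X_0=\mathcal V_0^n$.

Let $\mathcal C=\mathcal Z$ be an $r$-net in the convex hull of $\mathcal V$ with $\ln|\mathcal C|=h(m)$. Let $c(x)$ be a point of $\mathcal C$ nearest to $\mathrm{avg}(x)$, and let $\ell(c,z)=\|c-z\|$.

Fix a prior. Draw $x$ from it, put $c=c(x)$, and let $a=(x[i_1],\dots,x[i_m])$ for independent uniform indices $i_1,\dots,i_m$. Give $\mathcal A=\mathcal V_0^m$ its Hamming graph. Let $F$ be the identity on $\mathcal C$ and the average on $\mathcal A$. Then $\mathbb E\|F(c)-F(a)\|\le2r$, and along an edge $F$ changes by an element of $(\mathcal V-\mathcal V)/m$.

Take $\phi$ from Theorem 2, for a smoothing to be chosen below, and define
$$g(x)=\frac nm\,\mathbb E_{i_1,\dots,i_m}\,\phi(x[i_1],\dots,x[i_m]).$$
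If the same indices are used for $x$ and $x'$, the two subsamples have expected Hamming distance $\frac mn d_h(x,x')$. Hence $g$ is 1-sensitive on all of $\mathcal X$. Moreover,
$$\mathrm{ev}(\phi(a)\mid c)=\frac{m^2}{n^2}\,\mathrm{ev}(g(x)\mid c).$$

Let $J=\lceil\log_2(4\sqrt{km})\rceil$, so that $2^{-J}\sqrt k\,D\le r$ by Proposition 1. Comparing $c$ with an independent copy gives $\min_{z\in\mathcal Z}\mathbb E\|c-z\|\le2\,\mathbb E\|c-\mathbb Ec\|$. So Theorem 2 yields (2) with
$$A=2J(\Psi(0)+8r)+2r,\qquad B=8J\kappa_0m^2/n^2 .$$
Apply Theorem 1 and add $2r$ for the two roundings. The error is at most
$$2J(\Psi(0)+8r)+4r+16J\,m\kappa_0\,\eta .$$
The norm itself has $\Psi(0)=0$ and $\kappa_0=2D/m$, which gives the first bound. The smoothing of Proposition 1 has $\Psi(0)\le R(m)$ and $\kappa_0=2R(m)/m$, which gives the second. ∎

*Proof of Corollary 1.* Here $m\le n^2$, so $h(m)\le k\ln9n$ and $\eta\le1$. ∎

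### A.4 Proofs of Theorems 4 and 5

We start with two standard estimates. If $P,P'$ are $(1,1/8)$-close, their total variation distance is at most $1-\frac7{8e}<\frac34$. Hence, for a real output $z$ and real numbers $u,u'$,
$$\tfrac12\big(\mathbb E_P|z-u|+\mathbb E_{P'}|z-u'|\big)\ge|u-u'|/8.\tag{8}$$

The second estimate is a form of the fingerprinting bound [24, 25].

**Lemma 1.** *Let $0<\epsilon\le1$, $1\le s\le\max\{1,\sqrt l/(12\epsilon)\}$ and $s\delta\le1/24$. Draw $\mu$ uniformly from $[-1,1]^l$. Given $\mu$, draw $s$ independent records in $\{\pm1\}^l$, with independent coordinates and mean $\mu$. Then the output $z$ of any $(\epsilon,\delta)$-private mechanism satisfies $\mathbb E\|z-\mathrm{avg}(x)\|_1\ge l/6$.*

*Proof.* For $s=1$, apply (8) to each coordinate. Otherwise, clip $z$ to $[-1,1]^l$, which does not increase the error. Put $W_i=\langle z,x[i]-\mu\rangle$, so that $|W_i|\le2l$.

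Differentiating the likelihood gives
$$\mathbb E\Big[z_j\sum_i(x[i]_j-\mu_j)\,\Big|\,\mu\Big]=(1-\mu_j^2)\,\frac{\partial}{\partial\mu_j}\mathbb E[z_j\mid\mu].$$
By integration by parts, the expectation of the right side is $2\,\mathbb E[\mu_jz_j]$. Since $\mathbb E[\mu_j\,\mathrm{avg}(x)_j]=1/3$, we obtain
$$\sum_i\mathbb EW_i\ge\tfrac23l-2\,\mathbb E\|z-\mathrm{avg}(x)\|_1 .$$

Let $z'$ be the output when record $i$ is replaced by an independent copy, and put $W_i'=\langle z',x[i]-\mu\rangle$. This variable has mean zero and second moment at most $l$. Its positive and negative parts therefore have the same mean, which is at most $\sqrt l/2$.

Integrating the privacy inequality over the tails of the positive and negative parts gives
$$\mathbb EW_i\le(e^\epsilon-e^{-\epsilon})\sqrt l/2+4l\delta\le2\epsilon\sqrt l+4l\delta .$$
Thus $\mathbb E\|z-\mathrm{avg}(x)\|_1\ge l\,(1/3-s\epsilon/\sqrt l-2s\delta)\ge l/6$. ∎

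*Proof of Theorem 5(i), lower bound.* Put
$$b=\min\{k,\lceil\epsilon^2n^2/k\rceil\},\qquad l=\lfloor k/b\rfloor,\qquad s=\min\Big\{\lfloor n/b\rfloor,\ \max\{1,\lfloor\sqrt l/(12\epsilon)\rfloor\}\Big\}.$$
Considering the cases $\epsilon n\le k$ and $\epsilon n>k$ shows that $b\le n$, so $s\ge1$.

Take $b$ disjoint blocks of $l$ coordinates. For each block independently, draw $s$ records as in Lemma 1, supported on that block and scaled by $l^{-1/p}$. Let the remaining $n-bs$ records be zero.

Apply Lemma 1 to one block, treating the other blocks as internal randomness of the mechanism. The expected $\ell_1$ error on that block is at least $\frac sn\,l^{1-1/p}/6$. By Hölder's inequality on the $bl$ coordinates, the expected $\ell_p$ error is at least
$$\frac{s\,b^{1/p}}{6n}\ge\frac1C\min\Big\{b^{1/p-1},\ \frac{\sqrt k\,b^{1/p-1/2}}{\epsilon n}\Big\}.$$
There are three cases.

- If $\epsilon n\le\sqrt k$, then $b=1$ and the minimum is 1.
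- If $\sqrt k<\epsilon n\le k$, then $b$ is within a factor 2 of $\epsilon^2n^2/k$, and both terms have order $(k/\epsilon^2n^2)^{1-1/p}$.
- If $\epsilon n>k$, then $b=k$ and the minimum is $k^{1/p}/(\epsilon n)$.

In each case the error is at least $\tau/C$.

*Upper bound.* Clarkson's inequality states that $\|v+u\|_p^p+\|v-u\|_p^p\le2\|v\|_p^p+2\|u\|_p^p$. Applying it at each step gives $R(m)\le2m^{1/p-1}$. Orthogonality of martingale differences, with $\|v\|_2\le\|v\|_p\le k^{1/p-1/2}\|v\|_2$, gives $R(m)\le2k^{1/p-1/2}/\sqrt m$.

Take $\rho$ from (1) and put $L=16\ln(1/\delta)\ln9n$. The integer in Corollary 1 is then $m=\lfloor\epsilon^2n^2/(kL)\rfloor$. If $m\ge1$, the two estimates give $R(m)\le C\sqrt L\,\tau$, and Corollary 1 proves the claim. If $m=0$, then $\tau\ge1/\sqrt L$ and the constant output 0 suffices. ∎

*Proof of Theorem 5(ii) and (iii).* In both cases put $H(y)=K(y,\dots,y)$. We claim that $H(y)$ and $H(y')$ are $(\epsilon,\delta)$-close whenever $y,y'\in\frac12\mathbb B$ and $\|y-y'\|\le1/(2n)$.

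In case (iii), the two constant databases have $\widetilde d_1$-distance at most 1. In case (ii), replace one record of $(y,\dots,y)$ by $y+n(y'-y)\in\mathbb B$. The new database is adjacent to the old one and has average $y'$, so its output distribution is $H(y')$. This proves the claim.

Let $t=\min\{n,\lfloor1/\epsilon\rfloor\}$ and $\beta=\min\{k^{-1/p}/2,\ t/(2n)\}$. The cube $[0,\beta]^k$ lies in $\frac12\mathbb B$. Neighboring vertices are joined by $t$ steps of length at most $1/(2n)$. Their output distributions are therefore $(t\epsilon,te^{t\epsilon}\delta)$-close, and hence $(1,1/8)$-close.

For a uniformly random vertex, (8) gives expected error at least $\beta/8$ in each coordinate. By Hölder's inequality, the expected $\ell_p$ error is at least $\beta k^{1/p}/8\ge\tau_{\rm obl}/32$.

For the upper bounds, note that $\|\mathrm{avg}(x)-\mathrm{avg}(x')\|_2\le2\widetilde d_1(x,x')/n$. Add Gaussian noise of variance $2/(\rho n^2)$ to each coordinate, with $\rho$ as in (1). This mechanism is oblivious and $\rho$-concentrated for $\widetilde d_1$, hence also for $d_h$. Its error is at most $k^{1/p}\sqrt{2/\rho}/n$. Use either this mechanism or the constant output 0. ∎

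*Proof of Theorem 4.* Let $K$ have error $\theta$ on $\mathbb B^n$, and take $E$ and $Q$ from Milman's theorem. We build a mechanism for the unit ball of $\ell_2^{k'}$. Replace each record by a fixed preimage under $Q$ in $\mathbb B\cap E$, run $K$, move its output to a nearest point of $E$, and apply $Q$.

This mechanism is $(\epsilon,\delta)$-private. The lifted average lies in $E$, so moving to $E$ at most doubles the error. The final error is thus at most $2\|Q\|\theta\le C\theta$. The lower bound of Theorem 5(i), with $p=2$ and $k'\ge k/2$, completes the proof. ∎

### A.5 Proofs of Corollaries 2 and 3

Since $\alpha<c_0$, Theorem 4 gives $N\ge c_0\sqrt k/\alpha\ge\sqrt k$ for every norm.

For a norm of type $p$, symmetrization gives $S(m)\le2Tm^{-1/q}$. Take $m=\lceil(C'T\ln k/\alpha)^q\rceil$, with $C'$ a large absolute constant. Take $n=\lfloor\sqrt k(\ln k)^{q/2+2}\rfloor$ and $\rho=1/(16\ln(24n^2))$.

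For large $k$ we have $\ln(2km)\le2\ln k$, so the term $S(m)$ in Theorem 3 contributes at most $\alpha/2$. The term $D\eta$ contributes
$$O\Big(\frac{\ln k\cdot mk\ln(9m)\cdot\ln n}{n^2}\Big)=O_{p,T,\alpha}\Big(\frac{\ln\ln k}{\ln^2k}\Big),$$
which is eventually below $\alpha/2$. This proves Corollary 2.

In any norm, consider the Laplace mechanism with density proportional to $e^{-n\|z-\mathrm{avg}(x)\|/2}$. It is oblivious and $(1,0)$-private, and its error is $2k/n$. Hence $N_{\rm obl}\le\lceil2k/\alpha\rceil$, and $N_{\rm obl}/N\le C\sqrt k$.

For $\ell_p^k$, Theorem 5(ii) and $\alpha<1/32$ give $N_{\rm obl}\ge k^{1/p}$. Dividing by the upper bound of Corollary 2 gives the stated ratio. Since $p$ can be taken arbitrarily close to 1, Corollary 3 follows. ∎

### A.6 Proof of Theorem 6

Round the records to an $r$-net $\mathcal V_0\subseteq\mathbb B$ of size at most $(3/r)^k$. Let $\mathcal X=\mathcal V_0^n$, and let $\mathcal X_0$ consist of the databases whose records are within $3r$ of each other. Put
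$$J=\lceil\log_2(240\sqrt k)\rceil,\qquad t=1440Jr.$$
Let $\mathcal C=\mathcal Z=\mathcal V_0$ and $c(x)=x[1]$. Let the loss be 1 if $\|c-z\|>t$, and 0 otherwise. We verify (2) with $A=1/10$ and $B=1920J/n^2$.

Fix a prior on $\mathcal X_0$. Let $s$ be the least radius of a closed ball, centered at some $z\in\mathcal V_0$, that contains $c$ with probability at least $9/10$. If $s\le t$, then (2) holds with $g=0$. So assume that $s>t$.

Let $F$ be the radial retraction onto the ball of radius $2s$ around $z$. It is 2-Lipschitz, and its image has diameter $4s$. We claim that
$$\mathbb E\|F(c)-\mathbb EF(c)\|\ge s/20.$$
Otherwise, the event $\|F(c)-\mathbb EF(c)\|<s/2$ has probability above $9/10$. It therefore contains a value $c^*$ with $\|c^*-z\|\le s$, for which $F(c^*)=c^*$. On this event $\|F(c)-c^*\|<s$. So $F(c)$ lies in the interior of the ball of radius $2s$, which forces $F(c)=c$. As $\mathcal V_0$ is finite, a ball of radius less than $s$ around $c^*$ then has probability above $9/10$. This contradicts the choice of $s$.

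Let $a$ be a uniformly random record of $x$, taken in a disjoint copy $\mathcal A$ of $\mathcal V_0$ that carries the complete graph. Then $\|F(c)-F(a)\|\le6r$. Theorem 2, with $\Psi=\|\cdot\|$ and $\kappa_0=8s$, gives a map $\phi$ such that
$$\frac s{20}\le24Jr+32Js\,\mathrm{ev}(\phi(a)\mid c)+2^{-J}\sqrt k\cdot4s .$$
The first and last terms on the right are each at most $s/60$. Hence $\mathrm{ev}(\phi(a)\mid c)\ge1/(1920J)$.

The query $g(x)=\sum_i\phi(x[i])$ is 1-sensitive on all of $\mathcal X$, and $\mathrm{ev}(g(x)\mid c)\ge n^2/(1920J)=1/B$. Since the loss is at most 1, (2) holds.

Theorem 1 now bounds the failure probability on $\mathcal X_0$ by
$$\frac1{10}+\frac{3840\,Jk\ln(3/r)}{\rho n^2},$$
which is at most $1/5$ under the assumption on $n$. On success, the output is within $t+2r\le Cr\ln(2k)$ of every original record. ∎
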